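\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{fullpage,algorithm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Lower Bound over All Priors for\\Thompson Sampling with Linear Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns Thompson sampling for adversarial online linear optimization with full information, where Gopalan, 2013, obtained $\sqrt{T}$ regret from a Gaussian prior and time-varying Gaussian likelihoods. We construct a problem in dimension $n$, with minimax regret $O(\sqrt{T\log n})$, on which \emph{every} sequence of priors and of Gaussian likelihoods with predetermined covariances has regret $\Omega(n^{1/4}\sqrt{T}/\log n)$ for $T\ge n^5$. Gopalan's algorithm matches this bound up to logarithmic factors, and no symmetric problem has an asymptotic gap larger than $O(n^{1/4})$. If the prior may also range over the covariance, the gap disappears: some prior is then within a constant factor of minimax on each symmetric problem.
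\end{abstract}

\section{Setup}
We work in the linear experts model of Kalai and Vempala \cite{KV}, with the notation of Gopalan \cite{Gopalan}. A problem consists of a finite set of decisions $\cD\subset\mathbb{R}^n$ and a compact set of states $\cS\subset\mathbb{R}^n$. In round $t$ the learner picks $d_t\in\cD$, then sees $s_t\in\cS$ and earns $\ip{d_t}{s_t}$. The sequence of states is arbitrary, but is fixed before play begins.

We write $S_t=s_1+\cdots+s_t$, and $M(\theta)$ for a maximizer of $\ip{d}{\theta}$ over $\cD$. The cone of all $\theta$ for which $d$ is a maximizer is $\cK(d)$. A problem is \emph{symmetric} if $\cD=-\cD$, $\cS=-\cS$, and both sets span $\mathbb{R}^n$. Logarithms are natural.

Algorithm \ref{alg:ts} is Thompson sampling with arbitrary Borel priors $\pi_t$ on $\mathbb{R}^n$ and arbitrary positive definite likelihood covariances $\Sigma_t$. These are chosen in advance, with full knowledge of $\cD$, $\cS$ and the horizon $T$.

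\begin{algorithm}[htbp]
\caption{TS($\pi,\Sigma$)}
\label{alg:ts}
{\bf for} $t=1,\ldots,T$
\begin{enumerate}
\item Sample $\theta_t$ from the posterior of $\mu$ in the model where $\mu\sim\pi_t$ and, given $\mu$, the states $s_1,\ldots,s_{t-1}$ are independent with law $\mathcal{N}(\mu,\Sigma_t)$.
\item Play $d_t=M(\theta_t)$. Ties may be broken by any measurable rule that uses only $t$, $\theta_t$ and fresh randomness.
\end{enumerate}
{\bf end for}
\end{algorithm}

By Bayes' rule, the probability of playing $d$ in round $t\ge2$ when $S_{t-1}=S$ is
\[
p_t(d\mid S)=\frac{1}{Z_t(S)}\int_{\cK(d)}e^{\ip{\theta}{\Sigma_t^{-1}S}}\,\nu_{t,d}(\mathrm{d}\theta),
\]
where $\nu_{t,d}$ is $\pi_t$ weighted by $e^{-(t-1)\theta^\top\Sigma_t^{-1}\theta/2}$ and by the probability that $\theta$ leads to $d$. The normalizer $Z_t(S)$ is finite for all $S\in\mathbb{R}^n$. Suppose that $\ip{\cdot}{w}\ge0$ on $\cK(d)$ and $\ip{\cdot}{w}\le0$ on $\cK(d')$. Moving from $S$ to $S'=S+\Sigma_tw$ can only increase the integral for $d$ and decrease the one for $d'$. Therefore
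\begin{equation}\label{eq:odds}
p_t(d\mid S')\,p_t(d'\mid S)\;\ge\;p_t(d\mid S)\,p_t(d'\mid S').
\end{equation}
This is the classical monotone likelihood ratio property of exponential families. Our lower bound uses nothing else about the functions $p_t$.

Gopalan's algorithm TSG($\epsilon$) has $\pi_t=\mathcal{N}(0,\epsilon^{-1}I_n)$ and $\Sigma_t=(\epsilon(t-1))^{-1}I_n$ (the variance used in the posterior calculation of \cite{Gopalan}). He showed that it is Follow-the-Perturbed-Leader (FPL) with Gaussian noise. Gaussian FPL was analyzed further by Abernethy et al.\ \cite{ALST}, and as a form of Thompson sampling by Terenin and Negrea \cite{TN}. The closest lower bounds we know of concern restricted perturbations. Cohen and Hazan \cite{CH} showed that FPL can lose a factor $n^{1/4}$ when the noise has i.i.d.\ coordinates from a class that includes the Gaussian. Negrea, Terenin and Farina \cite{NTF} proved a polynomial loss for isotropic Gaussian noise with any variance schedule, on a problem where a better covariance removes the loss. Their upper bound also rests on a compatibility condition between the covariance and the cones $\cK(d)$.

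Algorithm \ref{alg:ts} is much more flexible than Gaussian FPL. Taking $\pi_t=\mathcal{N}(0,\Sigma_t)$ already gives FPL with noise $\mathcal{N}(0,t\Sigma_t)$, so every schedule of nonsingular covariances is included. Moreover, suppose $\cD\subset\{0,1\}^n$, as in both examples above. With $\Sigma_t=I_n$ and the uniform prior on the points $\eta(d-\frac12\mathbf{1})$, $d\in\cD$, the algorithm is exactly exponential weights with learning rate $\eta$. One might therefore hope that a suitable prior always makes it nearly optimal. We show that this is false. Our statements use the parameters
\[
D=\max_{d,d'\in\cD}\norm{d-d'}_1,\quad
R=\max_{d\in\cD,\,s\in\cS}|\ip{d}{s}|,\quad
A_2=\max_{s\in\cS}\norm{s}_2,\quad
W=\mathbb{E}\max_{d\in\cD}\ip{d}{g},
\]
where $g\sim\mathcal{N}(0,I_n)$. The worst-case expected \emph{regret} of a strategy $A$, and the minimax regret, are
\[
\overline{R}^{A}(T)=\sup_{s_1,\ldots,s_T\in\cS}\Big(\max_{d\in\cD}\ip{d}{S_T}-\sum_{t=1}^T\mathbb{E}\ip{d_t^A}{s_t}\Big),
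\qquad V(T)=\inf_A\overline{R}^{A}(T).
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that, for each $n\ge n_0$, there is a symmetric problem in $\mathbb{R}^n$ with the following properties. The set $\cD$ consists of at most $n^4$ points of the Euclidean unit ball, $R\le1$, and $A_2\le\sqrt n$. For every $T\ge n^5$, all priors $\pi_1,\ldots,\pi_T$ and all covariances $\Sigma_1,\ldots,\Sigma_T$,
\[
\overline{R}^{\,TS(\pi,\Sigma)}(T)\;\ge\;\frac{c\,n^{1/4}}{\log n}\,\sqrt{T}.
\]
\end{thm}

{\bf Note:} On this problem exponential weights gives $V(T)\le\sqrt{2T\log|\cD|}\le\sqrt{8T\log n}$ \cite[Theorem 2.2]{CBL}. The problem is obtained by a random construction, and depends on neither the horizon nor the algorithm.

\begin{proof}
The argument uses $m\approx\sqrt n$ edges of the convex hull of $\cD$. Roughly, a strategy with regret $U$ must randomize between the ends of each edge on a band of cumulative states of width $T/U$. Inequality (\ref{eq:odds}) forces suitable translates of these bands to be disjoint, while all of them lie in a region of width $O(U)$. This gives $mT/U=O(U)$.

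Throughout, $n$ is sufficiently large, and
\[
\kappa=\sqrt{\frac{n}{16\log n}},\qquad k=\lceil8\log n\rceil,\qquad L=40(40k)^{3/2},\qquad m=\Big\lfloor\frac{\kappa}{64L}\Big\rfloor.
\]
Thus $m\le\sqrt n$, and $m$ is of order $\sqrt n/\log^2n$. It suffices to prove a lower bound of order $\sqrt{mT}$.

\medskip\noindent\emph{Step 1: frames that work for every covariance.}
A \emph{frame} is an orthonormal tuple $(x_1,\ldots,x_k,y,z,u)$ in $\mathbb{R}^n$. Let $X$ be the matrix with columns $x_1,\ldots,x_k$. For positive definite $\Sigma$, put
\[
\Gamma=X^\top\Sigma X,\qquad F=\Sigma X\Gamma^{-1},\qquad \Sigma'=\Sigma(I_n-XF^\top),\qquad
\gamma=\max_{b,b'\in\{\pm1\}^k}b^\top\Gamma^{-1}b'.
\]
Then $X^\top F=I_k$ and $X^\top\Sigma'=0$. The matrix $\Sigma'$ is symmetric, and $v^\top\Sigma'v$ is the squared distance from $v$ to the span of $X$ in the inner product given by $\Sigma$. Call the frame \emph{good for $\Sigma$} if, for all $b\in\{\pm1\}^k$ and $v\in\{y,z\}$,
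\begin{equation}\label{eq:good}
\norm{Fb}_2^2\le L^2n,\qquad \gamma\tr\Sigma'\le L^2n,\qquad \|F^\top v\|_1\le L,\qquad \gamma\,v^\top\Sigma'v\le L^2.
\end{equation}

We first show that, for fixed $\Sigma$, a uniformly random frame is good with probability at least $0.8$. Define $\Sigma^{(l)}$ in the same way as $\Sigma'$, but with $x_l$ omitted from $X$. Then $0\preceq\Sigma'\preceq\Sigma^{(l)}$. By block inversion, $(\Gamma^{-1})_{ll}=1/(x_l^\top\Sigma^{(l)}x_l)$, and the $l$-th column of $F$ is $F_l=\Sigma^{(l)}x_l/(x_l^\top\Sigma^{(l)}x_l)$. Set
\[
\omega_l=\Big(\frac{\tr\Sigma^{(l)}}{n\,x_l^\top\Sigma^{(l)}x_l}\Big)^{1/2},\qquad \omega=\sum_{l=1}^k\omega_l.
\]
We have $\norm{F_l}_2^2\le n\omega_l^2$ and $(\Gamma^{-1})_{ll}\tr\Sigma'\le n\omega_l^2$. Since $\sqrt\gamma\le\sum_l(\Gamma^{-1})_{ll}^{1/2}$, both $\norm{Fb}_2^2$ and $\gamma\tr\Sigma'$ are at most $n\omega^2$.

Given the other columns of $X$, the vector $x_l$ is uniform on the unit sphere of their orthogonal complement, which is the range of $\Sigma^{(l)}$. In an eigenbasis of this range, $\omega_l^{-2}$ is a fixed convex combination of the squared coordinates of $\sqrt n\,x_l$. Each coordinate has density at most $1/2$. By convexity of $r\mapsto r^{-1/3}$,
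\[
\expect{\omega_l^{2/3}}\le1+\frac12\int_{-1}^1|r|^{-2/3}\,\mathrm{d}r=4.
\]
Hence $\expect{\omega^{2/3}}\le4k$, and $\omega\le L/40$ with probability at least $0.9$. This event implies the first two conditions in (\ref{eq:good}). Given $X$, each $v\in\{y,z\}$ has second moment matrix at most $(2/n)I_n$, so
\[
\expect{\|F^\top v\|_1\;\middle|\;X}\le\sqrt2\,\omega,\qquad \expect{\gamma\,v^\top\Sigma'v\;\middle|\;X}\le2\omega^2.
\]
When $\omega\le L/40$, Markov's inequality shows that the remaining conditions fail with probability at most $2(\sqrt2/40+2/1600)<0.1$.

Now draw $n^3$ independent uniform frames. To treat all $\Sigma$ at once we count, in the spirit of Gluskin's random polytopes \cite{Gluskin}. We need two standard facts.
\begin{itemize}
\item Any $J\ge\ell$ real polynomials of degree at most $r$ in $\ell$ variables realize at most $(8erJ/\ell)^\ell$ sign patterns (Warren's theorem; see \cite[Corollary 2.1]{GJ}).
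\item If a class of events picks out at most $B$ subsets of any $N$ points, then in an i.i.d.\ sample of size $N$ all its empirical frequencies are within $\varepsilon$ of their probabilities, except with probability $8Be^{-N\varepsilon^2/32}$ (the Vapnik--Chervonenkis inequality; see \cite[Theorem 12.5]{DGL}).
\end{itemize}
After clearing powers of $\det\Gamma>0$, the conditions (\ref{eq:good}) for a given frame become at most $6\cdot4^k$ polynomial inequalities of degree at most $2k$ in the $n^2$ entries of $\Sigma$. So the events ``good for $\Sigma$'' pick out at most $e^{O(n^2\log n)}$ subsets of any $n^3$ frames. Taking $\varepsilon=0.3$, we find that with probability tending to one,
\begin{equation}\label{eq:half}
\text{for every $\Sigma$, at least half of the frames are good for $\Sigma$.}
\end{equation}
Two independent uniform unit vectors have inner product larger than $1/\kappa$ in absolute value with probability at most $2e^{-n/(2\kappa^2)}=2n^{-8}$. By a union bound, with probability tending to one,
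\begin{equation}\label{eq:incoh}
|\ip{v}{v'}|\le1/\kappa\quad\text{whenever $v$ and $v'$ belong to different frames.}
\end{equation}
Fix $n^3$ frames that satisfy (\ref{eq:half}) and (\ref{eq:incoh}), and whose vectors $u$ span $\mathbb{R}^n$.

\medskip\noindent\emph{Step 2: the problem.}
Choose $b_1,\ldots,b_m\in\{\pm1\}^k$ with $\ip{b_j}{b_{j'}}\le k/2$ for $j\ne j'$. Random signs work, since each of the fewer than $n$ pairs fails with probability at most $e^{-k/8}\le1/n$. Let $\alpha_j=j/(8m)$. To each frame we attach the decisions
\begin{equation}\label{eq:dec}
d_j^\pm=u+\frac1kXb_j+\frac1\kappa\big(z\pm(y-\alpha_jz)\big)\quad(j\le m),
\qquad\quad u\pm2x_l\quad(l\le k).
\end{equation}
Let $\cD$ consist of these points, for all frames, together with their negatives. Let
\[
\cS=\big\{s:\ \norm{s}_2\le\sqrt n,\ \ |\ip{d}{s}|\le32\text{ for all }d\in\cD\big\}.
\]
The problem is symmetric, and $|\cD|\le4n^3(m+k)\le n^4$. The coefficients of each decision in its own frame have absolute sum at most $3$, so $\norm{d}_2\le3$. Dividing $\cD$ by $32$ gives the normalization in the theorem and divides all regrets by $32$. We therefore work with $\cD$ as it stands.

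For a given frame, define
\[
a=\kappa y,\qquad c_j=17u+4Xb_j+8\kappa(z+\alpha_jy).
\]
By (\ref{eq:incoh}) and (\ref{eq:dec}),
\begin{equation}\label{eq:a}
\ip{d_j^\pm}{a}=\pm1,\qquad |\ip{d}{\kappa y}|\le3\ \text{ and }\ |\ip{d}{\kappa z}|\le3\quad\text{for all }d\in\cD.
\end{equation}
The vector $c_j$ exposes the edge between $d_j^-$ and $d_j^+$:
\begin{equation}\label{eq:c}
\ip{d_j^\pm}{c_j}=29,\qquad -29\le\ip{d}{c_j}\le28\quad\text{for all other }d\in\cD.
\end{equation}
Indeed, $\langle d_{j'}^\pm,c_j\rangle=25+4\ip{b_j}{b_{j'}}/k\pm8(\alpha_j-\alpha_{j'})$ lies in $[20,28]$ for $j'\ne j$. The points $u\pm2x_l$ give $9$ or $25$. Decisions from other frames give at most $(3/\kappa)(17+4k+9\kappa)\le28$ in absolute value.

Now fix $T\ge n^5$ and an instance of Algorithm \ref{alg:ts}. Let $T_0=\lfloor T/2\rfloor$, and call the rounds $T_0<t\le T$ \emph{late}. By (\ref{eq:half}), some frame is good for $\Sigma_t$ in at least half of the late rounds. We use only this frame from now on, and call those rounds \emph{good}.

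\medskip\noindent\emph{Step 3: the regions of randomization have disjoint translates.}
Say that $S$ is \emph{$j$-mixed} in round $t$ if
\[
p_t(d_j^+\mid S)\ge\tfrac15,\qquad p_t(d_j^-\mid S)\ge\tfrac15,\qquad p_t(d_j^+\mid S)+p_t(d_j^-\mid S)\ge\tfrac{99}{100}.
\]
Let $E$ be the orthogonal complement of $x_1,\ldots,x_k$. Fix a good round $t$ and a number $\tau\ge0$, and put
\[
\cM_j=\{P\in E:\ P+\tau c_j\text{ is $j$-mixed in round }t\}.
\]
We claim that there are $g_1,\ldots,g_m\in E$ such that the sets $\cM_j-g_j$ are pairwise disjoint and
\begin{equation}\label{eq:shift}
|\ip{g_j}{y}|\le10\tau\kappa,\qquad |\ip{g_j}{z}|\le10\tau\kappa,\qquad \norm{g_j}_2\le\tau n.
\end{equation}

Use the notation of Step 1 with $\Sigma=\Sigma_t$. Let $\rho=\tau\gamma\kappa/L^2$ and $r_j=\alpha_jy-\frac12\alpha_j^2z$, and define
\begin{align*}
w_j&=4\tau X\Gamma^{-1}b_j-\rho(I_n-XF^\top)r_j,\\
g_j&=\Sigma w_j-\tau c_j=4\tau Fb_j-\rho\Sigma'r_j-\tau c_j.
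\end{align*}
Then $X^\top g_j=0$, so $g_j\in E$. By (\ref{eq:good}) we have $r_j^\top\Sigma'r_j\le L^2/\gamma$. Consequently $|v^\top\Sigma'r_j|\le L^2/\gamma$ for $v\in\{y,z\}$, and $\norm{\Sigma'r_j}_2^2\le(\tr\Sigma')\,r_j^\top\Sigma'r_j\le L^4n/\gamma^2$. It follows that
\[
|\ip{g_j}{v}|\le\tau(4L+\kappa+8\kappa),\qquad \norm{g_j}_2\le\tau\sqrt n\,(4L+\kappa+1),
\]
which gives (\ref{eq:shift}).

To prove disjointness we separate two cones. Let $\theta\in\cK(d_j^\pm)$. Comparing $d_j^\pm$ first with $d_j^\mp$, and then with all the points $u+2x_l$ and $u-2x_l$, gives
\begin{equation}\label{eq:cone}
\pm\ip{\theta}{y-\alpha_jz}\ge0,\qquad \ip{\theta}{z}+|\ip{\theta}{y-\alpha_jz}|\ge\kappa\|X^\top\theta\|_\infty.
\end{equation}
Take $j<j'$, and write $\Delta=\alpha_{j'}-\alpha_j$ and $\bar\alpha=(\alpha_j+\alpha_{j'})/2$. Our choice of $m$ ensures $8L/\kappa\le\Delta\le1$. By (\ref{eq:cone}),
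\begin{align*}
-\ip{\theta}{y-\bar\alpha z}&=|\ip{\theta}{y-\alpha_jz}|+\tfrac\Delta2\ip{\theta}{z}\ \ge\ \tfrac{\kappa\Delta}{2}\|X^\top\theta\|_\infty&&\text{on }\cK(d_j^-),\\
\ip{\theta}{y-\bar\alpha z}&=|\ip{\theta}{y-\alpha_{j'}z}|+\tfrac\Delta2\ip{\theta}{z}\ \ge\ \tfrac{\kappa\Delta}{2}\|X^\top\theta\|_\infty&&\text{on }\cK(d_{j'}^+).
\end{align*}
Since $r_{j'}-r_j=\Delta(y-\bar\alpha z)$, we have
\[
w_{j'}-w_j=-\rho\Delta(y-\bar\alpha z)+X\chi,\qquad
\chi=\rho\Delta F^\top(y-\bar\alpha z)+4\tau\Gamma^{-1}(b_{j'}-b_j).
\]
Using (\ref{eq:good}) and $\Delta\ge8L/\kappa$,
\[
\norm{\chi}_1\le2L\rho\Delta+8\tau\gamma=2L\rho\Delta+\frac{8\rho L^2}{\kappa}\le3L\rho\Delta\le\rho\Delta\cdot\frac{\kappa\Delta}{2}.
\]
Hence $\ip{\cdot}{w_{j'}-w_j}$ is nonnegative on $\cK(d_j^-)$ and nonpositive on $\cK(d_{j'}^+)$.

Suppose that $Q$ belongs to both $\cM_j-g_j$ and $\cM_{j'}-g_{j'}$. Then $S=Q+\Sigma w_j$ is $j$-mixed and $S'=Q+\Sigma w_{j'}$ is $j'$-mixed. Inequality (\ref{eq:odds}) gives
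\[
10^{-4}\ \ge\ p_t(d_j^-\mid S')\,p_t(d_{j'}^+\mid S)\ \ge\ p_t(d_j^-\mid S)\,p_t(d_{j'}^+\mid S')\ \ge\ \tfrac1{25}.
\]
This contradiction proves the claim.

\medskip\noindent\emph{Step 4: the state sequences.}
Assume that the algorithm has worst-case regret at most $U=c_0\sqrt{mT}$, where the absolute constant $c_0\in(0,1]$ will be chosen below. Put
\[
C_1=10400,\qquad q=C_1U/T,\qquad H=C_1n^2U.
\]
Since $T\ge n^5$, we have $U/T\le n^{-9/4}$. Thus, for large $n$, we have $U\ge1$, $q\le1$ and $6H+2\kappa U\le T_0$.

Write each point of $E$ uniquely as $\kappa\beta y+\kappa\zeta z+5Hu+P_\perp$, where $P_\perp\in E$ is orthogonal to $y$ and $z$. In these coordinates, let
\begin{align*}
\cB_0&=\{0\le\beta<1,\ \ 0\le\zeta\le U,\ \ \norm{P_\perp}_2\le H\},\\
\cB_1&=\{|\beta|\le27U,\ \ 0\le\zeta\le U,\ \ \norm{P_\perp}_2\le H\}.
\end{align*}
Draw $j\in\{1,\ldots,m\}$, $\lambda\in[-\frac12,\frac12]$ and $P_0\in\cB_0$ independently and uniformly. Let $(\beta,\zeta,P_\perp)$ be the coordinates of $P_0$, and let $\phi_t(S)=\sum_dp_t(d\mid S)\ip{d}{a}$. The states are
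\[
s_t=\begin{cases}P_0/T_0,&t\le T_0,\\ \xi_ta+qc_j,&t>T_0,\end{cases}
\qquad\text{where}\quad
\xi_t=\begin{cases}+1,&\phi_t(S_{t-1})\le\lambda,\\-1,&\text{otherwise.}\end{cases}
\]
The early states have norm at most $1$. The late ones have norm at most $11\kappa\le\sqrt n$, and their rewards lie in $[-32,32]$ by (\ref{eq:a}) and (\ref{eq:c}). So all states belong to $\cS$. Given $(j,\lambda,P_0)$ the sequence is deterministic, and the regret bound $U$ applies to it. The bound also applies to each prefix, because $0\in\cS$.

We compare the algorithm with the mixture $\bar d=\frac{1+\lambda}{2}d_j^++\frac{1-\lambda}{2}d_j^-$. On the vector $5Hu+P_\perp$, all decisions (\ref{eq:dec}) of our frame earn the same amount, which is at least $4H$. Every other decision earns at most $15H/\kappa+3H\le4H$. Together with (\ref{eq:a}), this shows that the algorithm gains at most $6(1+U)\le12U$ over $\bar d$ in the first $T_0$ rounds.

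In a late round, let $\delta_t$ be the probability of playing neither $d_j^+$ nor $d_j^-$. By (\ref{eq:a}) and (\ref{eq:c}), the mixture $\bar d$ gains at least $|\lambda-\phi_t(S_{t-1})|+q\delta_t$ over the algorithm in expectation. Finally, put $\beta_t=\beta+\sum_{T_0<i\le t}\xi_i$. Since $c_j$ is orthogonal to $y-\alpha_jz$,
\[
\max_\pm\ip{d_j^\pm-\bar d}{S_t}=\max_\pm\,(\pm1-\lambda)(\beta_t-\alpha_j\zeta)\ge\tfrac12|\beta_t-\alpha_j\zeta|.
\]
Adding these three comparisons gives, for $T_0\le t\le T$,
\begin{equation}\label{eq:budget}
\tfrac12|\beta_t-\alpha_j\zeta|+\sum_{T_0<i\le t}\big(|\lambda-\phi_i(S_{i-1})|+q\delta_i\big)\ \le\ 13U.
\end{equation}
In particular, $|\beta_t|\le27U$.

Call a late round \emph{tight} if $|\lambda-\phi_t(S_{t-1})|\le q/100$ and $\delta_t\le1/100$. By (\ref{eq:budget}), at most $1300U/q=T/8$ late rounds are not tight. Hence, for every $(j,\lambda,P_0)$,
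\begin{equation}\label{eq:quarter}
\text{at least a quarter of the late rounds are both good and tight.}
\end{equation}
In a tight round, (\ref{eq:a}) shows that the probabilities of $d_j^+$ and $d_j^-$ differ by at most $|\lambda|+q/100+3\delta_t\le0.54$. Their sum is at least $0.99$, so $S_{t-1}$ is $j$-mixed.

\medskip\noindent\emph{Step 5: counting volume.}
Fix a good round $t$, and apply Step 3 with $\tau=q(t-1-T_0)\le C_1U$. The sets $(\cM_j\cap\cB_1)-g_j$ are pairwise disjoint. By (\ref{eq:shift}), they all lie in
\[
\big\{|\beta|\le(27+10C_1)U,\quad|\zeta|\le(1+10C_1)U,\quad\norm{P_\perp}_2\le(1+1/n)H\big\}.
\]
Since $(1+1/n)^n\le e$, there is an absolute constant $C_2$ such that
\[
\sum_{j=1}^m\vol(\cM_j\cap\cB_1)\le C_2U\vol(\cB_0),
\]
where $\vol$ is Lebesgue measure on $E$.

If round $t$ is tight, then for some integer $l$ we have
\[
P_0+la\in\cM_j\cap\cB_1\qquad\text{and}\qquad|\lambda-\phi_t(P_0+la+\tau c_j)|\le q/100.
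\]
For fixed $l$, $j$ and $P_0$, the second condition has probability at most $q/50$ over $\lambda$. The translates $\cB_0+la$, $l\in\mathbb{Z}$, are disjoint. A union bound over $l$ therefore gives
\begin{align*}
\prob{\text{round $t$ is tight}}
&\le\frac1m\sum_{j=1}^m\frac{q}{50}\sum_{l\in\mathbb{Z}}\prob{P_0+la\in\cM_j\cap\cB_1}\\
&\le\frac{q}{50m}\sum_{j=1}^m\frac{\vol(\cM_j\cap\cB_1)}{\vol(\cB_0)}
\ \le\ \frac{C_1C_2U^2}{50mT}\ =\ \frac{C_1C_2c_0^2}{50}.
\end{align*}
Choose $c_0$ so that the last expression is less than $1/4$. Summing over the good rounds contradicts (\ref{eq:quarter}). The regret therefore exceeds $c_0\sqrt{mT}$.
\end{proof}

The exponent $1/4$ cannot be increased, and Gaussian priors already attain it. This follows from the standard smoothing argument for FPL \cite{KV,ALST} together with John's theorem. We include the proof to make the comparison precise.

\begin{thm}\label{thm:upper}
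On every problem,
\[
\overline{R}^{\,TSG(\epsilon)}(T)\le\sqrt\epsilon\,RA_2T+W\sqrt{2/\epsilon}.
\]
On every symmetric problem, and for all sufficiently large $T$, some instance of Algorithm \ref{alg:ts} with a Gaussian prior has regret at most $3n^{1/4}V(T)$.
\end{thm}

{\bf Note:} The problem of Theorem \ref{thm:lower} has $W\le\sqrt{8\log n}$, so a tuned TSG has regret $O((n\log n)^{1/4}\sqrt T)$ there. No instance of Algorithm \ref{alg:ts} improves on this by more than a factor $O(\log^{5/4}n)$. In the parameters of \cite{Gopalan}, $W\le D\,\mathbb{E}\norm{g}_\infty$, so the tuned bound is $\sqrt{DRA_2T}$ up to a logarithmic factor. This form is also sharp in the worst case, up to logarithms, for isotropic likelihoods and arbitrary priors. Indeed, every frame is good for multiples of $I_n$, so the preceding proof then works with a single frame of coordinate vectors, for which $D\le1$.

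\begin{proof}
As computed in \cite{Gopalan}, TSG plays $M(S_{t-1}+\sigma_tg)$, where $\sigma_t^2=\epsilon^{-1}(1+(t-1)^{-2})$ for $t\ge2$. We may take $\sigma_1=\sigma_2$. Let $\Phi_t(S)=\mathbb{E}\max_d\ip{d}{S+\sigma_tg}$. Jensen's inequality gives $\Phi_t(S)\ge\Phi_{t+1}(S)\ge\max_d\ip{d}{S}$. The laws of $\sigma_tg$ and $s_t+\sigma_tg$ are within total variation distance $A_2/(2\sigma_t)$, so
\[
\Phi_t(S_t)-\Phi_t(S_{t-1})\le\mathbb{E}\ip{M(S_t+\sigma_tg)}{s_t}\le\mathbb{E}\ip{d_t}{s_t}+\sqrt\epsilon\,RA_2.
\]
Summing over $t$ and using $\Phi_1(0)=W\sqrt{2/\epsilon}$ proves the first claim. With the best $\epsilon$, the bound is $2(\sqrt2\,RA_2WT)^{1/2}$.

A change of coordinates $s\mapsto Bs$, $d\mapsto B^{-\top}d$ preserves rewards, Gaussian priors and the form of Algorithm \ref{alg:ts}. For a symmetric problem we may thus assume that the unit ball is the ellipsoid of least volume containing $\cS$. Then $A_2=1$, and John's theorem \cite{John} provides a symmetric distribution on $\cS$ with covariance $I_n/n$. Against i.i.d.\ states from this distribution, every strategy has expected reward zero. By the central limit theorem, $v=\liminf_TV(T)/\sqrt T$ is at least $W/\sqrt n$. Using random signs times a state that attains $R$, we get $v\ge R\sqrt{2/\pi}$ in the same way. The tuned bound is therefore at most $2\pi^{1/4}n^{1/4}v\sqrt T$, and $2\pi^{1/4}<3$.
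\end{proof}

Inequality (\ref{eq:odds}) relies on all hypotheses in a round sharing one covariance. Suppose instead that the prior is on pairs $(\mu,\Sigma)$, that the states are modeled as i.i.d.\ $\mathcal{N}(\mu,\Sigma)$, and that the learner plays $M(\mu)$ for a pair drawn from the posterior. The obstruction then disappears, so it is not caused by modeling adversarial states as i.i.d.

\begin{thm}\label{thm:joint}
For every symmetric problem in dimension $n\ge2$ and every $T$, there is a finitely supported prior on $(\mu,\Sigma)$, the same in all rounds, for which Thompson sampling has regret at most $4V(T)$.
\end{thm}

{\bf Note:} This is an existence result. The prior depends on $T$, and we make no claim about efficiency. That regularized leaders are nearly minimax on symmetric problems is due to Srebro, Sridharan and Tewari \cite{SST} and, with a constant factor, to Gatmiry, Schneider and Jegelka \cite{GSJ}. The proof first derives a fixed-horizon form of that fact, and then realizes the regularized leader by a posterior.

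\begin{proof}
Let $\cC$ be the convex hull of $\cD$, and let $\norm{x}=\max_{s\in\cS}\ip{x}{s}$, which is a norm. Since $V(T)>0$, some strategy has regret at most $V'=1.1\,V(T)$. Let $f_i=f_i(s_1,\ldots,s_{i-1})$ be its expected decisions. Put $\psi_0=0$ and
\[
\psi_t(x)=\sup_{s_1,\ldots,s_t\in\cS}\sum_{i=1}^t\ip{x-f_i}{s_i}.
\]
These functions are convex and Lipschitz, and $\psi_T\le V'$ on $\cC$. Extend a sequence of length $t-1$ by the best last state for $x$, and separately by the best last state for $x'$. The triangle inequality gives
\[
\psi_t(x)+\psi_t(x')\ge2\psi_{t-1}\big(\tfrac{x+x'}{2}\big)+\norm{x-x'}.
\]
Taking $x=x'$ shows that $\psi_t\ge\psi_{t-1}$. Thus, on $\cC$, the average $\psi=\frac1T\sum_{t=1}^T\psi_t$ satisfies $0\le\psi\le V'$ and
\begin{equation}\label{eq:mid}
\psi(x)+\psi(x')\ge2\psi\big(\tfrac{x+x'}{2}\big)+\norm{x-x'}-2V'/T.
\end{equation}
Let $G_t(x)=\ip{x}{S_t}-\psi(x)$, with maximum $G_t^*$ over $\cC$. Suppose that a strategy's expected decision $\bar x_t$ always satisfies $G_{t-1}(\bar x_t)\ge G_{t-1}^*-\delta$, where $\delta=V(T)/(2T)$. Applying (\ref{eq:mid}) with $x'=\bar x_t$ gives, for every $x\in\cC$,
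\[
G_t(x)\le G_{t-1}^*+\delta+\frac{2V'}{T}-\norm{x-\bar x_t}+\ip{x}{s_t}\le G_{t-1}^*+\delta+\frac{2V'}{T}+\ip{\bar x_t}{s_t}.
\]
We have $G_0^*\le0$ and $G_T^*\ge\max_d\ip{d}{S_T}-V'$. Summing over $t$ bounds the regret of such a strategy by $3V'+\delta T\le4V(T)$. It remains to find a prior whose expected decisions have this property.

Call $d$ \emph{admissible for $x$} if it is the unique maximizer for some $\theta$ with $\ip{\theta}{x}>0$. Let $x\in\cC$ be nonzero and not parallel to any difference of distinct decisions. Such points are dense in $\cC$, since $n\ge2$. We claim that $x$ is a convex combination of decisions admissible for $x$.

To see this, note that a generic $\theta$ orthogonal to $x$ has a unique maximizer $d$. By symmetry, $-\theta$ has the unique maximizer $-d$. Adding a small positive multiple of $x$ to $\pm\theta$ shows that both $d$ and $-d$ are admissible, and their average is $0$. Next, the ray through $x$ leaves $\cC$ through a facet whose outer normal has positive inner product with $x$. Each vertex of that facet is the unique maximizer for an arbitrarily small perturbation of the normal, and so is admissible. The claim follows, as $x$ lies between $0$ and a point of this facet.

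Take a finite set $\mathcal{X}$ of such points, and fix a representation $x=\sum_d\lambda_{x,d}\,d$ by admissible decisions for each of them. Under the distribution on $\mathcal{X}$ proportional to $e^{\eta G_{t-1}(x)}$, the mean of $G_{t-1}$ is at least $\max_{\mathcal{X}}G_{t-1}-\eta^{-1}\log|\mathcal{X}|$. Choose $\mathcal{X}$ to be a fine enough net of $\cC$, and then choose $\eta$ large. By concavity, the mean of this distribution maximizes $G_{t-1}$ to within $\delta/2$, for all $t\le T$ and all state sequences.

For each pair $(x,d)$ with $\lambda_{x,d}>0$, let $\theta$ witness admissibility, and put
\[
B=\frac{\theta\theta^\top}{\eta\ip{\theta}{x}}+I_n-\frac{xx^\top}{\norm{x}_2^2}.
\]
This matrix is positive definite, and $B^{-1}\theta=\eta x$. Given a number $\Lambda$ common to all pairs, let $r>0$ solve $r\eta\ip{\theta}{x}+\log\det(rB)=\Lambda$. Give the hypothesis $(\mu,\Sigma)=(r\theta,rB)$ prior weight proportional to $\lambda_{x,d}\,e^{-\eta\psi(x)}$. It leads to the decision $M(\mu)=d$, and its log-likelihood at $s$ is
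\[
\eta\ip{x}{s}-\frac{s^\top B^{-1}s}{2r}-\frac{\Lambda+n\log2\pi}{2}.
\]
As $\Lambda\to\infty$, every $r$ tends to infinity. The posterior in round $t$ thus converges to the distribution proportional to $\lambda_{x,d}\,e^{\eta G_{t-1}(x)}$, uniformly over $t\le T$ and all state sequences. For large $\Lambda$, the expected decision therefore maximizes $G_{t-1}$ to within $\delta$, as required.
\end{proof}

\end{document}
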